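# Adaptive MCMC with online relabeling can be exponentially slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AMOR algorithm of Bardenet, Cappé, Fort and Kégl addresses label switching in adaptive Metropolis (AM) by using one learned covariance matrix both to propose moves and to relabel them. We show that its consistency theorem cannot be strengthened to a polynomial efficiency guarantee, even relative to AM. We give two compactly supported targets in dimension $d$ on which the conductance of AM, taken over sets of probability between $1/4$ and $3/4$, is at least an inverse polynomial, while that of the AMOR kernel is $e^{-\Omega(d)}$ for every proposal scale. The first target is uniform on a cube and has an exponentially large symmetry group. Here the bound holds around a local minimum of AMOR's unpenalized criterion. The second is unimodal with two exchangeable components, and the bound holds at every global minimum. Started near these minima with small enough steps (and, for the cube, a zero or small enough penalty), the adaptive algorithm uses only slow kernels with probability close to one. A comparison theorem shows that the exponents have the right order. It also shows that the loss at critical points of the unpenalized criterion is polynomial for log-concave targets and groups of bounded size.

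*Keywords:* adaptive Markov chain Monte Carlo; conductance; label switching; torpid mixing

## 1. Introduction

Posterior distributions of mixture models are typically invariant under permutations of the components. A Markov chain that explores such a target may exchange labels during a run, which makes marginal summaries uninformative [19]. This also harms adaptive Metropolis (AM) [12], whose proposal is tuned to the covariance of all the symmetric copies of a mode taken together.

Building on an idea of Celeux [9], Bardenet, Cappé, Fort and Kégl [5, 6] proposed adaptive Metropolis with online relabeling (AMOR). The algorithm fits a Gaussian to its past output. It draws increments with the fitted covariance, permutes each proposal to maximize the fitted density, and corrects the acceptance ratio. For compactly supported targets, [6] proves a law of large numbers and ergodicity. In a two-dimensional experiment there, AMOR performs like an optimally tuned random walk on a Gaussian. Two directions left open are quantitative control of the convergence and removal of the sweep over all permutations.

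One might expect that relabeling can only help. Passing to the quotient of an invariant Markov chain never decreases its spectral gap [7], and recent work exploits this kind of reduction [13, 21]. But AMOR is not the quotient of AM. On the original space it is a random walk whose covariance changes from one relabeling cell to the next, as in regional adaptation [11, 18]. In high dimension, two Gaussian increments with slightly different covariances are almost mutually singular. A move across a cell wall is then almost always rejected. If the cell consists of separated pieces, the chain stays in one of them.

The cell and the covariance are learned, however, so they cannot be chosen adversarially. The question is whether AMOR's own criterion selects such a configuration. We prove that it can, in two settings:

- at a local minimum, for the uniform law on a cube and a large group (Theorem 3.2);
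- at every global minimum, for a unimodal target and a single exchange of two components (Theorem 3.3).

Both bounds are exponential in the dimension and hold for every proposal scale. They concern the number of iterations, so a faster sweep would not remove them. We also prove a converse (Theorem 3.4 and Corollary 3.5).

The closest negative results concern other mechanisms. Livingstone [16] shows that a position-dependent covariance can destroy geometric ergodicity through its behavior in the tails. Atchadé [3] and Brown and Rosenthal [8] give limits on the efficiency of other adaptive schemes. Bandeira et al. [4] find unimodal targets on which ordinary local samplers are slow from a cold start. The near-singularity of Gaussians with different covariances is also behind the torpid mixing of tempering in [20]. We know of no earlier exponential separation between a relabeling sampler and the sampler it modifies.

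Section 2 recalls the algorithm and describes the two targets. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. The AMOR algorithm and two targets

### 2.1. The algorithm

Let $\pi$ be a density on $\mathbb R^d$ with support $\mathbb X$ and covariance $\Sigma_\pi$, invariant under a group $\mathcal P$ of permutation matrices. For $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, let $\mathcal N_\theta$ be the Gaussian density and set

$$L_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu),\qquad V_\theta=\{x: L_\theta(x)\le L_\theta(Px)\ \ \forall P\in\mathcal P\}.$$

Let $\Theta_0$ be the set of $\theta$ such that $(P\mu,P\Sigma P^T)\ne\theta$ for all $P\neq I$. It contains the parameter set of [6]. For $\theta\in\Theta_0$, the cells $PV_\theta$ partition $\mathbb R^d$ up to null sets, and $\pi_\theta=|\mathcal P|\,\mathbb 1_{V_\theta}\pi$ is the *relabeled target*.

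Given a scale $c>0$, the AMOR kernel $K_{\theta,c}$ draws $\xi\sim\mathcal N(0,c\Sigma)$ and permutes $x+\xi$ to a point $x'\in V_\theta$. It accepts $x'$ with probability

$$1\wedge\frac{\pi(x')q_\theta(x',x)}{\pi(x)q_\theta(x,x')},\qquad q_\theta(x,x')=\sum_{P\in\mathcal P}\mathcal N_{(0,c\Sigma)}(Px'-x).$$

This kernel is reversible with respect to $\pi_\theta$. The limiting kernel of AM, written $K^{\rm AM}_c$, is the Metropolis kernel for $\pi$ with increments $\mathcal N(0,c\Sigma_\pi)$.

For $\alpha\ge0$, the criterion of AMOR is $w_\alpha=w_0+\alpha B$, where

$$w_0(\theta)=\int\min_{P\in\mathcal P}\big[-\log\mathcal N_\theta(Px)\big]\,\pi(x)\,dx,\qquad B(\theta)=\frac12\sum_{P\ne I}|(I-P)\Sigma^{-1}\mu|^{-2}.$$

The barrier $B$ is omitted when $\alpha=0$. The algorithm draws $X_{t+1}\sim K_{\theta_t,c}(X_t,\cdot)$ and sets $\theta_{t+1}=\theta_t+\gamma_{t+1}H(X_{t+1},\theta_t)$, with

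$$H(x,\theta)=\Big(x-\mu-\alpha\Sigma\nabla_\mu B,\ \ (x-\mu)(x-\mu)^T-\Sigma-2\alpha\Sigma(\nabla_\Sigma B)\Sigma\Big).$$

The mean field is $h(\theta)=\pi_\theta H(\cdot,\theta)=-(\Sigma\nabla_\mu w_\alpha,\,2\Sigma(\nabla_\Sigma w_\alpha)\Sigma)$, so $\langle\nabla w_\alpha,h\rangle\le0$. The penalty terms displayed in [6] have the opposite sign. We use the sign required by the Lyapunov identity stated there.

The case $\alpha=0$ is the original algorithm of [5]. A parameter in $\Theta_0$ is a critical point of $w_0$ exactly when it consists of the mean and covariance of $\pi_\theta$.

### 2.2. Measuring efficiency

For a $\nu$-reversible kernel $K$, define the flow out of a set and the *balanced conductance* by

$$\mathcal F(K,A)=\int_AK(x,A^c)\,\nu(dx),\qquad \Phi(K)=\inf\{\mathcal F(K,A):\ 1/4\le\nu(A)\le3/4\}.$$

We use $\Phi$ because the spectral gap can be small merely because of negligible sets, such as the corners of a cube. The gap is at most $16\Phi/3$.

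Let $\mathcal E$ be the Dirichlet form of $K$, so that $\mathcal E(\mathbb 1_A)=\mathcal F(K,A)$. The asymptotic variance of ergodic averages satisfies [14]

$$v(f,K)+\operatorname{Var}_\nu f=2\sup_g\frac{\operatorname{Cov}_\nu(f,g)^2}{\mathcal E(g)}.\tag{2.1}$$

Every function on $V_\theta$ extends to a $\mathcal P$-invariant function. A small value of $\Phi(K_{\theta,c})$ therefore gives a bounded *label-invariant* function with asymptotic variance at least of order $1/\Phi$.

### 2.3. Two examples

In both examples $x=(x^{(1)},x^{(2)})\in\mathbb R^{d/2}\times\mathbb R^{d/2}$, and we use the orthonormal coordinates

$$y=(x^{(1)}-x^{(2)})/\sqrt2,\qquad s=(x^{(1)}+x^{(2)})/\sqrt2 .$$

Exchanging $x^{(1)}_i$ and $x^{(2)}_i$ changes the sign of $y_i$.

**The cube.** Let $r$ be odd and $d=2rn$. Split the indices of $y$ into $n$ blocks of size $r$. The group $\mathcal P$ consists of the permutations that change an even number of signs in each block. The target is uniform on $\{(y,s)\in[-1,1]^d\}$.

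There are two natural relabelings. One makes the entries of $y$ as positive as parity allows, and the other makes them as negative as parity allows. They have opposite means and the same covariance. We find a stable state in which AMOR applies each of them to half of the orbits.

**The spiral.** Let $d=4n$ and $\mathcal P=\{I,P\}$, where $P$ exchanges $x^{(1)}$ and $x^{(2)}$. For $u\in\mathbb R^2$ with $|u|\le1/2$, let $\Sigma[u]$ be the covariance matrix under which:

- distinct pairs $(y_i,s_i)$ are uncorrelated, and all variances equal one;
- $y_i$ and $s_i$ have correlation $u_1$ for $i\le n$, and $u_2$ for $i>n$.

Let $e(t)\in\mathbb R^2$ be the vector $(1,0)$ rotated by $t$ half-turns, and consider the double spiral

$$\Gamma(t)=\tfrac t6\,e(|t|),\qquad -3\le t\le3 .$$

Let $U=\Gamma(t)$ with $t$ uniform, let $X\sim\mathcal N(0,\Sigma[U])$ given $U$, and let $\nu$ be the law of $X$. The target $\pi$ is $\nu$ conditioned on $|x|\le d$. It is invariant because $\Gamma$ is odd. It is unimodal, since its density decreases strictly along every ray within its support.

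The optimal relabeling essentially restricts $U$ to a half-plane through the origin. Every such half-plane cuts the spiral into separated arcs.

## 3. Efficiency results

We work under the condition on the target used in [6]. Both examples satisfy it.

**Assumption 1.** The density $\pi$ is bounded, compactly supported and $\mathcal P$-invariant.

Call a compact set $\mathcal D\subset\Theta_0$ a *trap* if $\min_{\mathcal D}w_0<m_{\mathcal D}:=\min_{\partial\mathcal D}w_0$. A trap contains a local minimizer of $w_0$. The following proposition links traps to the adaptive algorithm. Its proof adapts the stability argument of [2, 6].

**Proposition 3.1.** *Let Assumption 1 hold, suppose that $P^2=I$ for all $P\in\mathcal P$, and let $\mathcal D$ be a trap. Fix $c>0$, $\alpha\ge0$, a point $X_0$ with $\pi(X_0)>0$, and $\theta_0\in\mathcal D$ with $w_\alpha(\theta_0)<m_{\mathcal D}$. Let $\gamma_t=\gamma_\star(t_0+t)^{-\beta}$ with $\gamma_\star>0$ and $\beta\in(1/2,1]$.*

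1. *The probability that $\theta_t\in\mathcal D$ for all $t$ tends to one as $t_0\to\infty$.*
2. *For every measurable $A$, with probability tending to one as $t_0\to\infty$,*
$$\limsup_{T\to\infty}\frac1T\,\#\{t<T: X_t\in A,\ X_{t+1}\notin A\}\le\sup_{\theta\in\mathcal D}\mathcal F(K_{\theta,c},A).$$

Since $B$ is finite on a dense open set, the admissible $\theta_0$ form a nonempty open set for every sufficiently small $\alpha\ge0$. The conclusion also holds with the reprojection step of [6], provided its first truncation set contains $\mathcal D\cap\{w_\alpha\le m_{\mathcal D}\}$.

**Theorem 3.2 (cube).** *There are an odd integer $r$ and constants $\kappa,C>0$ such that the following holds for all large $n$.*

1. *With $c=3/d^2$, we have $v(f,K_c^{\rm AM})\le Cd^2\|f\|_\infty^2$ for all bounded $f$, and $\Phi(K^{\rm AM}_c)\ge\kappa d^{-2}$.*
2. *Let $A=\{\sum_iy_i>0\}$. There is a trap $\mathcal D$ such that, for all $\theta\in\mathcal D$ and all $c>0$,*
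$$1/4\le\pi_\theta(A)\le3/4\qquad\text{and}\qquad\Phi(K_{\theta,c})\le\mathcal F(K_{\theta,c},A)\le e^{-\kappa d}.$$

Here $|\mathcal P|\le2^{d/2}$. In this trap the relaxation time is thus at least a fixed power of $|\mathcal P|$, even if relabeling is free. The next theorem gives up log-concavity, but it needs only two labels and applies to the best relabeling under AMOR's criterion.

**Theorem 3.3 (spiral).** *Fix $\alpha\ge0$. There is $\kappa>0$ such that the following holds for all large $n$.*

1. *With $c=1/d$, we have $\Phi(K_c^{\rm AM})\ge\kappa d^{-3/2}$.*
2. *The set $\mathcal D=\{\theta:w_0(\theta)\le\inf w_0+2+\alpha\}$ is a trap, and $\inf w_\alpha<m_{\mathcal D}$. In particular, $\mathcal D$ contains every global minimizer of $w_\alpha$.*
3. *For all $\theta\in\mathcal D$ and all $c>0$, we have $\Phi(K_{\theta,c})\le e^{-\kappa d}$.*

The last two results limit how much can be lost.

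**Theorem 3.4.** *Let Assumption 1 hold, and let $\theta\in\Theta_0$ satisfy $\Sigma\succeq\Sigma_\pi/k$ with $k\ge1$. Put $D=\mathrm{KL}(\mathcal N_{(0,\Sigma)}\,\|\,\mathcal N_{(0,\Sigma_\pi)})$ and $\Phi_c=\Phi(K_c^{\rm AM})$. Then, for every $c>0$,*

$$\Phi(K_{\theta,c})\ge\frac{\Phi_c}{2}\left(\frac{\Phi_c\,e^{-D}}{2|\mathcal P|}\right)^{2k}.$$

The proofs below show that $k=O(1)$ and $D=O(d)$ in both traps. Hence, in both, $\sup_c\Phi(K_{\theta,c})$ lies between $e^{-Cd}$ and $e^{-\kappa d}$.

**Corollary 3.5.** *Let Assumption 1 hold with $\pi$ log-concave and $d\ge2$, and let $\theta\in\Theta_0$ be a critical point of $w_0$. Then $\Phi(K_{\theta,c})\ge(\Phi_c/d)^{C}$ for every $c>0$, where $C$ depends only on $|\mathcal P|$.*

An exponential separation at a critical point therefore requires either a growing group or a target that is not log-concave. Theorems 3.2 and 3.3 show that it can occur with either one alone.

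## 4. Conclusion

Using one covariance matrix for proposing and for relabeling can create a bottleneck that AM does not have. No choice of scale removes it. In the spiral example, exact optimization of the relabeling criterion does not remove it either. It also affects label-invariant quantities, for which no relabeling was needed.

There is a simple safeguard at the level of kernels. With probability $1/2$, perform the step with proposal covariance $c\Sigma_\pi$, keeping the same cell. By (A.8) below, the resulting kernel has balanced conductance at least half of the larger of $\Phi(K^{\rm AM}_c)$ and $\Phi(K_{\theta,c})$.

Two questions remain. We have not determined how likely the algorithm is to enter our traps from an arbitrary initialization. We also do not know whether a log-concave example exists at a global minimum, or for the full symmetric group acting on components.

## Appendix: Proofs

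We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The positive constants $\kappa$ and $C$ may change from line to line. In Sections A.3–A.5 they do not depend on $n$, $\theta$ or $c$, and $n$ is large.

### A.1. Preliminary results

Both lower bounds follow from the same lemma. We call the points of $\mathcal T$ *typical* and the increments in $\mathcal R_x$ *regular*.

**Lemma A.1.** *Let $\theta\in\Theta_0$ and $\xi\sim\mathcal N(0,c\Sigma)$. Suppose that measurable sets $A$, $\mathcal T\subset V_\theta$ and $(\mathcal R_x)_{x\in\mathcal T}$ satisfy:*

- *(a) $\pi_\theta(\mathcal T^c)\le p$;*
- *(b) $\mathbb P(\xi\notin\mathcal R_x,\ x+\xi\in\mathcal P\mathcal T)\le p$ for all $x\in\mathcal T$;*
- *(c) there are no $x\in\mathcal T\cap A$, $x'\in\mathcal T\setminus A$ and $P,P'\in\mathcal P$ with $Px'-x\in\mathcal R_x$ and $P'x-x'\in\mathcal R_{x'}$.*

*Then $\mathcal F(K_{\theta,c},A)\le3p$.*

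*Proof.* The flow is the integral of $\min\{\pi_\theta(x)q_\theta(x,x'),\,\pi_\theta(x')q_\theta(x',x)\}$ over $A\times A^c$. Pairs with an atypical endpoint contribute at most $\pi_\theta(A\setminus\mathcal T)+\pi_\theta(A^c\setminus\mathcal T)\le p$. For any other pair, (c) says that all terms of $q_\theta(x,x')$, or all terms of $q_\theta(x',x)$, come from irregular increments. By (b), each case contributes at most $p$. ∎

### A.2. Proof of Proposition 3.1

Choose $w_\alpha(\theta_0)<M<M'<m_{\mathcal D}$. The sets $\mathcal K=\mathcal D\cap\{w_\alpha\le M\}$ and $\mathcal K'=\mathcal D\cap\{w_\alpha\le M'\}$ are compact, and $\mathcal K$ lies in the interior of $\mathcal K'$. All estimates below are uniform on $\mathcal K'$.

For $P\ne I$, let $x_-$ and $x_+$ be the components of $x$ in the eigenspaces of $P$ for $-1$ and $1$. Then $L_\theta(x)-L_\theta(Px)=x_-^T\ell(x_+)$ for a nonzero affine map $\ell$. For every $\sigma\in(0,1)$, the subset of $\mathbb X$ where this is at most $\delta$ in absolute value has volume at most

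$$C\delta^\sigma\int_{|x_+|\le C}|\ell(x_+)|^{-\sigma}dx_+\le C\delta^\sigma .$$

Every point of $\mathbb X\cap(V_\theta\triangle V_{\theta'})$ lies in such a set with $\delta=C\|\theta-\theta'\|$. Moreover, $\log q_\theta$ is bounded and Lipschitz in $\theta$ on $\mathbb X^2$. Hence $\pi_\theta$ and $K_{\theta,c}(x,\cdot)$ are Hölder in $\theta$ of every order $\sigma<1$ in total variation, and $\nabla w_\alpha$ has the same regularity. We also have $K_{\theta,c}(x,\cdot)\ge\epsilon\pi_\theta$ for some $\epsilon>0$.

Let $f_\theta$ be bounded and Hölder in $\theta$ of every order below one, uniformly in $x$. The Poisson solution $\hat f_\theta=\sum_{j\ge0}(K_{\theta,c}^j-\pi_\theta)f_\theta$ has the same properties. Indeed, its $j$th term varies by at most $C\min\{(j+1)\|\theta-\theta'\|^\sigma,(1-\epsilon)^j\}$. With $g_\theta=K_{\theta,c}\hat f_\theta$,

$$f_{\theta_t}(X_{t+1})-\pi_{\theta_t}f_{\theta_t}=\big[\hat f_{\theta_t}(X_{t+1})-g_{\theta_t}(X_t)\big]+\big[g_{\theta_t}(X_t)-g_{\theta_t}(X_{t+1})\big].\tag{A.1}$$

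The first bracket is a bounded martingale increment.

Take $f_\theta=\langle\nabla w_\alpha(\theta),H(\cdot,\theta)\rangle$, for which $\pi_\theta f_\theta\le0$, and choose $\sigma$ with $\beta(1+\sigma)>1$. For large $t_0$, a step from $\mathcal K$ stays in $\mathcal K'$. Up to and including the first exit from $\mathcal K$, Taylor's formula and summation by parts give

$$w_\alpha(\theta_t)\le w_\alpha(\theta_0)+\mathcal M_t+C\Big(\gamma_1+\sum_j\gamma_j^{1+\sigma}\Big),$$

where $\mathcal M_t$ is a stopped martingale of variance at most $C\sum_j\gamma_j^2$. By Doob's inequality, the probability of an exit tends to zero as $t_0\to\infty$. This proves (1).

For (2), take $f_\theta(x)=\mathbb 1_A(x)K_{\theta,c}(x,A^c)$. The number of exits from $A$ differs from $\sum_{t<T}f_{\theta_t}(X_t)$ by a martingale with bounded increments. If $(\theta_t)$ stays in $\mathcal K$, then (A.1) and $\theta_{t+1}-\theta_t\to0$ show that this sum is $\sum_{t<T}\mathcal F(K_{\theta_t,c},A)+o(T)$ almost surely. ∎

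### A.3. The relabeling criterion on the cube

The odd integer $r$ is large and fixed. Constants may depend on $r$, except for $C_0$, which denotes absolute constants.

Let $(y,s)\sim\pi$. In block $j$, let $M_j<M_j'$ be the two smallest absolute values, and let $R_j$ be the sum of the $r-1$ largest. Let $\chi_j$ be the product of the signs, called the *parity*, and put $m_j=\chi_jM_j$.

Define $Y$ by replacing the entry of smallest absolute value in block $j$ by $m_j$, and every other entry by its absolute value. Define $Z$ in the same way with $-m_j$. This is the classical decoding rule for a parity-check code; see [10]. Since $r$ is odd, both $Y$ and $-Z$ belong to the orbit of $y$. They respectively maximize and minimize every block sum $S_j$ on that orbit.

The vectors $Y$ and $Z$ have the same law, with independent blocks. We have $\mathbb EM_j=1/(r+1)$ and $\mathbb EM_j^2=2/((r+1)(r+2))$. Given $M_j$, the other absolute values are uniform on $[M_j,1]$. It follows that, for $i\ne k$ in one block,

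$$\mathbb EY_i=\frac12-\frac1{r(r+1)},\qquad\mathbb EY_i^2=\frac13,\qquad\operatorname{Cov}(Y_i,Y_k)=-\frac2{r(r+1)(r+2)}-\frac1{r^2(r+1)^2}.$$

The covariance of a block therefore has an eigenvalue $\lambda_2^0$ on constant vectors and a strictly larger eigenvalue $\lambda_1^0$ on their orthogonal complement. Both tend to $1/12$ as $r\to\infty$. We may thus assume that $b_0=1-\lambda_2^0/\lambda_1^0\in(0,1/200)$.

Bars denote averages over blocks. For $0\le b\le1/100$, set

$$\Psi_b(y)=n\bar S(y)^2-b\sum_jS_j(y)^2,\qquad F=\Psi_b(Y)-\Psi_b(Z)=4\sum_jm_j(\bar R-bR_j).$$

Let $\Omega$ be the event that $\bar R\ge r/3$ and $\sum_j(M_j')^2\ge\frac n2\mathbb E(M_1')^2$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le e^{-\kappa n}$. Below, $J$ ranges over index sets that meet each block in an even number of points, and $Y^J$ is $Y$ with the signs in $J$ changed.

**Lemma A.2.** *On $\Omega$, the following statements hold for $Y$, and likewise for $Z$.*

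1. *If $\bar S(Y^J)\ge r/10$, then $\Psi_b(Y)-\Psi_b(Y^J)\ge\frac r5\sum_{i\in J}Y_i\ge0$.*
2. *If $|\bar S(Y^J)|<r/10$, then $\Psi_b(Y)-\Psi_b(Y^J)\ge nr^2/25$.*

*Thus, on $\Omega$, the maximum of $\Psi_b$ on the orbit is attained at $Y$ if $F>0$, and at $-Z$ if $F<0$. Moreover, $F$ is symmetric and*

$$\mathbb P(\Omega,\ |F|\le t)\le Ct/\sqrt n\qquad(t>0).\tag{A.2}$$

*Proof.* In case (1), move the block sums linearly from those of $Y^J$ up to those of $Y$. Their total increases by $2\sum_JY_i$. Along the way, $\partial\Psi_b/\partial S_j=2\bar S-2bS_j\ge r/10$.

In case (2), $\Psi_b(Y^J)\le nr^2/100$. Since $\bar S(Y)\ge r/4$, we also have $\Psi_b(Y)\ge nr^2(1/16-1/100)$.

Orbit points with $\bar S\le-r/10$ have the form $-Z^J$, and $\Psi_b$ is even. This identifies the maximizer.

Finally, condition on the positions of the minima and on all the other absolute values. This determines $\Omega$, and the $m_j$ become independent and uniform on $[-M_j',M_j']$. So $F$ is conditionally symmetric and log-concave, with variance at least $\kappa n$ on $\Omega$. A log-concave density on the line is bounded by the inverse of its standard deviation, which gives (A.2). ∎

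**Lemma A.3.** *There is a critical point $\theta_\star=(0,\Sigma_\star)\in\Theta_0$ of $w_0$ with $\Sigma_\star=\operatorname{diag}(\Sigma_y,I/3)$. The matrix $\Sigma_y$ has eigenvalue $\lambda_1$ on vectors with zero block sums, $\lambda_2$ on blockwise constant vectors with zero total, and $\lambda_3$ on constant vectors. As $n\to\infty$,*

$$\lambda_1\to\lambda_1^0,\qquad\lambda_2\to\lambda_2^0,\qquad\lambda_3/(rn)\to(\mathbb EY_1)^2.\tag{A.3}$$

*Up to an additive $\mathcal P$-invariant function, $-\frac12L_{\theta_\star}=\omega\Psi_b$, with $\omega\ge5/r$ and $0<b\le1/100$.*

*Proof.* Let $b\in[b_0/2,2b_0]$. In $\Psi_b$, every product of entries from different blocks has a nonzero coefficient. A sign change preserving $\Psi_b$ must therefore change all signs or none. The first is excluded because $r$ is odd. So the maximizer $y^b$ of $\Psi_b$ on the orbit is almost surely unique, and its moments are continuous in $b$.

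The vector $y^b$ is independent of $s$. Its law is invariant under $y\mapsto-y$, under permutations within blocks, and under permutations of the blocks. Hence $(y^b,s)$ is centered, with a covariance of the stated form, where

$$\lambda_1=\frac{\mathbb E[\,|y^b|^2-r^{-1}\sum_jS_j^2\,]}{(r-1)n},\qquad\lambda_2=\frac{\mathbb E[\sum_jS_j^2-n\bar S^2]}{r(n-1)},\qquad\lambda_3=\frac{n\,\mathbb E\bar S^2}{r}.$$

On $\Omega$ we have $y^b\in\{Y,-Z\}$. The law of large numbers for $Y$ and $Z$ thus gives (A.3), uniformly in $b$.

For this covariance, $-\frac12L$ equals $\omega\Psi_{b'}$ plus an invariant function, with

$$\omega=\frac{\lambda_2^{-1}-\lambda_3^{-1}}{2r}\ge\frac5r,\qquad b'=\frac{\lambda_2^{-1}-\lambda_1^{-1}}{\lambda_2^{-1}-\lambda_3^{-1}} .$$

The continuous map $b\mapsto b'$ converges uniformly to the constant $b_0$, so it has a fixed point. At that point $(y^b,s)$ has law $\pi_{\theta_\star}$ and moments $\theta_\star$. ∎

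We now show that $\theta_\star$ lies in a trap. The perturbations considered need not respect any symmetry. Parametrize the Gaussians near $\theta_\star$ by $\mathcal N_\theta\propto e^{\varphi}\mathcal N_{\theta_\star}$, where

$$\varphi(x)=\ell^Tz+z^TEz,\qquad z=\Sigma_\star^{-1/2}x,\qquad E=E^T,\qquad\|\varphi\|_\star^2=|\ell|^2+2\|E\|^2 .$$

Put $\rho=n^{-10}$ and $\mathcal D=\{\theta:\|\varphi\|_\star\le\rho\}$. Since $\Sigma_\star\succeq I/20$, the oscillation of $\varphi$ on $\mathbb X$ and its partial derivatives there are bounded by $\delta=Cn\rho$.

**Lemma A.4.** *If $r$ is large enough, then $\mathcal D$ is a trap for all large $n$.*

*Proof.* For $\theta\in\mathcal D$, the entries of $\Sigma^{-1}$ that join different blocks of $y$ equal $-2\omega/n+O(\rho)\ne0$. As above, this implies $\mathcal D\subset\Theta_0$.

Let $\|\varphi\|_\star=\rho$. Write $X^\star=(y^b,s)$ and $g=\varphi-\frac12L_{\theta_\star}$. The gain from relabeling afresh is $G=\max_Pg(PX^\star)-g(X^\star)\in[0,\delta]$. Since $X^\star$ and $\mathcal N_{\theta_\star}$ have the same first two moments,

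$$w_0(\theta)-w_0(\theta_\star)=\log\int e^\varphi\mathcal N_{\theta_\star}-\int\varphi\,\mathcal N_{\theta_\star}-\mathbb EG=\big(\tfrac12+o(1)\big)\rho^2-\mathbb EG .$$

It suffices to prove that $\mathbb EG\le\rho^2/4$.

The event $\Omega^c$ contributes $o(\rho^2)$. On $\Omega$, Lemmas A.2 and A.3 give $G\le G_++G_-+G_0$, where

$$G_+=\max_J\Big\{\varphi(Y^J,s)-\varphi(Y,s)-\sum_{i\in J}Y_i\Big\},\qquad G_0=\big(|\Delta|-5|F|/r\big)_+,$$

and $\Delta=\varphi(Y,s)-\varphi(-Z,s)$. The term $G_-$ is defined like $G_+$, with $Z$ in place of $Y$ and $\varphi(-y,s)$ in place of $\varphi(y,s)$. It obeys the same bounds as $G_+$.

Let $\bar x=\mathbb E(Y,s)$. By (A.3), $|\Sigma_\star^{-1/2}\bar x|\le2$. Hence

$$\varphi(x)=\varphi(\bar x)+u^T(x-\bar x)+(x-\bar x)^TW(x-\bar x),\qquad|\varphi(\bar x)|+|u|+\|W\|\le C_0\rho,\tag{A.4}$$

with $W$ symmetric. The same holds around $-\bar x$.

*The term $G_+$.* Within a block, $Y_i+Y_k\ge0$ for all $i\ne k$. Call the pair *close* if $Y_i+Y_k\le\delta$. A set $J$ with positive gain is a union of close pairs.

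Each block has a bounded density, and two distinct pair sums are linearly independent. So the probability that there are two close pairs, or a close pair with no negative entry, is $O(n^2\delta^2)$. This event contributes $O(n^2\delta^3)=o(\rho^2)$.

It remains to consider $J=\{i,k\}$ with $Y_k=-t$ and $Y_i=t+z$, where $t,z\ge0$. The density of $(t,z)$ is at most $(1-t)^{r-2}$. Let $D_i$ be the supremum of $|\partial_i\varphi|$ as the block containing $i$ ranges over $[-1,1]^r$, with all other coordinates held at $(Y,s)$. Then $D_i\le\delta$, and $D_i$ is independent of that block.

Let $W_i$ be the $i$th row of $W$. Apply Cauchy–Schwarz inside the block, and use the bounded covariance of the coordinates outside it. By (A.4), this gives

$$\mathbb ED_i^2\le C_0\,r\,(u_i^2+|W_i|^2).$$

The gain from $J$ is at most $2(t+z)(D_i+D_k)-z\le2t(D_i+D_k)-z/2$. Integrating its positive part over $z$ gives $4t^2(D_i+D_k)^2$. Also $\int_0^1t^2(1-t)^{r-2}dt\le C_0r^{-3}$. Each index belongs to $r-1$ pairs, so

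$$\mathbb EG_+\le\frac{C_0}{r}\big(|u|^2+\|W\|^2\big)+o(\rho^2)\le\Big(\frac{C_0}r+o(1)\Big)\rho^2 .$$

*The term $G_0$.* The vectors $(Y,s)$ and $(-Z,s)$ have the same covariance. Therefore $\mathbb E\Delta=\varphi(\bar x)-\varphi(-\bar x)=O(\rho)$.

For martingale differences $d_j$ and $p\ge2$, Burkholder's inequality gives $\|\sum d_j\|_{L^p}^2\le C_p\sum\|d_j\|_{L^p}^2$. Apply it to (A.4), revealing the independent bounded blocks one at a time. Apply it again to the linear forms in earlier blocks that appear in each difference. This yields $\|\Delta\|_{L^{100}}\le C\rho$. By (A.2),

$$\mathbb E[G_0\mathbb 1_\Omega]\le C\int_0^\infty\min\Big\{\frac t{\sqrt n},\Big(\frac\rho t\Big)^{100}\Big\}dt\le C\rho^2n^{-1/4}+C\rho\,n^{-99/8}=o(\rho^2),$$

where we split the integral at $t=n^{1/8}\rho$.

Altogether $\mathbb EG\le(C_0/r+o(1))\rho^2$, uniformly in $\varphi$. Taking $r$ large finishes the proof. ∎

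### A.4. Proof of Theorem 3.2

*(1)* The increments of AM have independent coordinates with standard deviation $1/d$. Let $k$ be their one-dimensional density. Put $a(u)=\int_{-1}^1k(u-u')du'\in[1/3,1]$ and $\mathbf a(x)=\prod_i a(x_i)$, in the coordinates $(y,s)$.

The chain of accepted moves is the tensor product of $d$ copies of the kernel $k(u-u')/a(u)$ on $[-1,1]$. This kernel is positive semidefinite. Its gap is at least $\kappa d^{-2}$, as one sees by cutting $[-1,1]$ into $2d$ equal intervals and using the Poincaré inequality on a path. The product has the same gap, and its invariant law is proportional to $\mathbf a\pi$. Therefore

$$\mathcal E(g)\ge\kappa d^{-2}\min_m\int(g-m)^2\,\mathbf a\,d\pi .$$

Since $\int\mathbf a^{-1}d\pi\le(1+C/d)^d\le C$, Cauchy–Schwarz gives $\operatorname{Cov}_\pi(f,g)^2\le Cd^2\|f\|_\infty^2\,\mathcal E(g)$. The variance bound follows from (2.1). Taking $f=g$ to be an indicator gives the bound on $\Phi$.

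*(2)* Let $\theta\in\mathcal D$. On $\Omega$, Lemma A.2 shows that the $\theta$-relabeling of $y$ has one of two forms:

- $Y^J$ with $\sum_JY_i\le\delta$, which lies in $A$;
- $-Z^J$ with $\sum_JZ_i\le\delta$, which lies outside $A$.

When $|F|>r\delta/5$, the sign of $F$ decides between them. By (A.2) and symmetry, $\pi_\theta(A)\to1/2$ uniformly on $\mathcal D$. We now construct the sets required by Lemma A.1.

*A test for increments.* Let $\xi\sim\mathcal N(0,c\Sigma_\star)$. The blocks of its $y$-part can be written $\xi_j=\sqrt c\,(\zeta_j+\zeta_0\mathbf 1)$. Here $\zeta_0$ is a scalar Gaussian, and $\zeta_0,\zeta_1,\dots,\zeta_n$ are independent and centered. For $j\ge1$, the covariance of $\zeta_j$ has eigenvalue $\lambda_2$ on constants and $\lambda_1$ on their complement. With $n'=\lfloor n/2\rfloor$, define

$$N(\xi)=\#\{l\le n':|S_{2l-1}(\xi)-S_{2l}(\xi)|\le\sqrt c\}.$$

The common shift cancels, so $N(\xi)$ is binomial. Its success probability $p_0$ is the mass of $[-1,1]$ under $\mathcal N(0,2r\lambda_2)$.

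For a fixed $y$, let $T_y\in\mathcal P$ change, in each block, every sign except the one at the entry of smallest absolute value. The block sums of $T_y\zeta$ have variance

$$r\lambda_2+4(\lambda_1-\lambda_2)(r-1)/r .$$

Shifting a centered Gaussian can only decrease the mass of $[-1,1]$. Given $\zeta_0$, the count $N(T_y\xi)$ is therefore a sum of independent indicators with means at most $p_0-40\varepsilon$. By (A.3), the constant $\varepsilon>0$ can be chosen to depend only on $r$.

*Typical points.* Call a block *positive* if its smallest absolute value exceeds $\tau$, and its other $r-1$ entries exceed that absolute value by more than $2\tau$. Call it *negative* if its opposite is positive. Fix $\tau\in(0,1)$ such that a block of $Y$ is positive with probability at least $1-\varepsilon/2$. Call a block *extreme* if all its absolute values exceed $1-\tau/4$, and put $\varepsilon_1=\min\{\varepsilon,(\tau/4)^r/4\}$.

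Let $\mathcal T$ be the set of $x\in V_\theta\cap\mathbb X$ such that:

- all but at most $\varepsilon n$ blocks are positive if $x\in A$, and negative if $x\notin A$;
- there are at least $\varepsilon_1n$ extreme blocks of each parity.

The second property depends only on the orbit. For the first, a set $J$ with $\sum_JY_i\le\delta$ cannot meet a positive block of $Y$, and the same holds for $Z$. Hoeffding's inequality thus gives (a) with $p=e^{-\kappa n}$.

*Regular increments.* For $x=(y,s)$, let $\mathcal R_x$ be the set of $\xi$ such that

$$\#\{j:|\xi_j|_\infty>\tau\}\le\varepsilon n,\qquad N(\xi)\ge(p_0-10\varepsilon)n',\qquad N(T_y\xi)\le(p_0-30\varepsilon)n'.$$

We check (b) first for $\Sigma_\star$. The last two conditions fail with probability at most $e^{-\kappa n}$. For the first, choose $c_0>0$ with $\mathbb P(\sqrt{c_0}\,|\zeta_1|_\infty>\tau/4)\le\varepsilon_1/2$.

If $c>c_0$, the coordinates of $s$ leave $[-1,1]$ independently, each with probability bounded below. Then $\mathbb P(x+\xi\in\mathbb X)\le e^{-\kappa n}$.

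If $c\le c_0$, then with probability at least $1-e^{-\kappa n}$ fewer than $\varepsilon_1n$ blocks have $\sqrt c\,|\zeta_j|_\infty>\tau/4$. The remaining blocks include an extreme block of each parity. Since $r$ is odd, they contain an entry above $1-\tau/4$ and an entry below $-1+\tau/4$. So $x+\xi\in\mathbb X$ forces $\sqrt c\,|\zeta_0|\le\tau/2$, and the first condition follows.

For general $\theta\in\mathcal D$, the $\chi^2$-divergence of $\mathcal N(0,c\Sigma)$ from $\mathcal N(0,c\Sigma_\star)$ is $O(\rho^2)$. By Cauchy–Schwarz, (b) persists with a smaller $\kappa$.

*No regular move has a regular reversal.* Let $x\in\mathcal T\cap A$ and $x'\in\mathcal T\setminus A$. Suppose that $\xi=Px'-x\in\mathcal R_x$ and $\xi'=P'x-x'\in\mathcal R_{x'}$. For all but $4\varepsilon n$ blocks $j$, the block $y_j$ is positive, $y_j'$ is negative, and $|\xi_j|_\infty,|\xi_j'|_\infty\le\tau$.

In such a block, $(Py')_j=y_j+\xi_j$ has the same signs as $y_j$, and its smallest absolute value is at the same position. The other $r-1$ entries of $y'_j$ are negative, so $P$ changes their signs. By parity it does not change the remaining sign. Thus $P$ agrees with $T_y$ on the block. Next, $(P'y)_j=y_j'+\xi_j'$ has the signs of $y_j'$, so $P'$ also agrees with $T_y$ there. It follows that $\xi_j'=-(T_y\xi)_j$.

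Hence $N(\xi')\le N(T_y\xi)+4\varepsilon n$. But regularity gives $N(\xi')-N(T_y\xi)\ge20\varepsilon n'>4\varepsilon n$. This contradiction proves (c), and Lemma A.1 applies. ∎

### A.5. Proof of Theorem 3.3

The law $\nu$ has covariance $I$, and $\nu(|x|>d)\le e^{-\kappa n^2}$. Passing from $\nu$ to $\pi$ therefore changes probabilities, second moments and AM flows by $O(e^{-n})$.

We use the standard Bernstein bound for Gaussian quadratic forms. If $X\sim\mathcal N(0,S)$ with $S\preceq CI$, and $W$ is symmetric, then

$$\mathbb P\big(|X^TWX-\operatorname{tr}WS|>t\big)\le2\exp\big(-\kappa\min\{t^2/\|W\|^2,\ t/\|W\|_{\rm op}\}\big).\tag{A.5}$$

Define $Q(x)=n^{-1}\big(\sum_{i\le n}y_is_i,\ \sum_{i>n}y_is_i\big)$. Then $\mathbb E[Q(X)\mid U]=U$ and $Q(Px)=-Q(x)$.

*(1)* We decompose the mixture, in the spirit of [17]. By [1, Theorem 1], random walk Metropolis with increments $\mathcal N(0,\sigma^2I)$, for an $m$-strongly convex and $L$-smooth potential, has gap at least $10^{-4}m\sigma^2e^{-2Ld\sigma^2}$. With $\sigma^2=1/d$, each $\nu_t=\mathcal N(0,\Sigma[\Gamma(t)])$ thus has gap at least $\kappa/d$.

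Let $1/5\le\nu(A)\le4/5$ and put $p(t)=\nu_t(A)$. The minimum of two averages dominates the average of the minima. So the Metropolis flow out of $A$ for $\nu$ is at least $\frac\kappa d\int_{-3}^3p(1-p)\,dt$. By Pinsker's inequality, $p$ is $C\sqrt n$-Lipschitz. It also takes the value $\nu(A)$ somewhere. The integral is therefore at least $\kappa/\sqrt n$, which proves (1).

*(2)* For any $\theta$, let $\pi'$ be the law obtained by relabeling $\pi$ with $L_\theta$, breaking ties at random. Let $\bar\theta=(\bar\mu,\bar\Sigma)$ be its mean and covariance. With $h_d$ the entropy of $\mathcal N(0,I)$,

$$w_0(\theta)=h_d+\tfrac12\log\det\bar\Sigma+\mathrm{KL}(\mathcal N_{\bar\theta}\|\mathcal N_\theta),\qquad w_0(\bar\theta)\le h_d+\tfrac12\log\det\bar\Sigma.\tag{A.6}$$

The density $f=d\pi'/d\nu$ is at most $3$. Hence $|\bar\mu|^2\le3$ and $\bar\Sigma\preceq3I$. The one-dimensional marginals of $\pi'$ have bounded densities, so $\bar\Sigma\succeq\kappa I$.

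Put $\bar u=\mathbb E[f(X)U]$. For symmetric $W$ with $\|W\|=1$, the variable $X^TWX-\operatorname{tr}(W\Sigma[U])$ is bounded in $L^2$. Since $u\mapsto\Sigma[u]$ is affine, this gives $\|\bar\Sigma-\Sigma[\bar u]\|\le C$.

If $\theta\in\mathcal D$, the divergence in (A.6) is at most $2+\alpha$. The formula for the divergence between Gaussians then yields

$$|\mu|\le C,\qquad\kappa I\preceq\Sigma\preceq CI,\qquad\|\Sigma-\Sigma[\bar u]\|+\|\Sigma^{-1}-\Sigma[\bar u]^{-1}\|\le C.\tag{A.7}$$

As $w_0$ is continuous, $\mathcal D$ is compact.

We next bound $|\bar u|$ from below. We have $\log\det\bar\Sigma=\log\det\Sigma[\bar u]+O(\sqrt n)$, and hence $w_0(\theta)\ge h_d-n|\bar u|^2-C\sqrt n$. For comparison, let $u_0=\mathbb E|U_1|>0$. The parameter $(0,\Sigma[(u_0,0)])$ relabels by the sign of $Q_1$, and $\mathbb E|Q_1(X)|\ge u_0$. Its criterion is therefore at most $h_d+\frac n2\log(1-u_0^2)+o(1)$. Thus $|\bar u|\ge\kappa$ on $\mathcal D$.

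Since $\|\Sigma[\bar u]-\Sigma[-\bar u]\|\ge\kappa\sqrt n$, (A.7) implies $\mathcal D\subset\Theta_0$. So $\mathcal D$ is a trap, with $m_{\mathcal D}=\min w_0+2+\alpha$.

Finally, let $\theta$ minimize $w_0$. By (A.6), $\theta=\bar\theta$. Take a unit vector $z$ with $Pz=-z$, and replace $\mu$ by $\mu\pm\Sigma z$. This increases $w_0$ by at most $\frac12z^T\Sigma z\le3/2$. For one of the two signs, $B\le1/8$. Hence $\inf w_\alpha<m_{\mathcal D}$.

*(3)* Let $\theta\in\mathcal D$, and define $a\in\mathbb R^2$ by $a_k=\bar u_k/(1-\bar u_k^2)$. Write $\hat a=a/|a|$. By (A.7),

$$L_\theta(Px)-L_\theta(x)=4n\,a^TQ(x)+R(x),$$

where $R(x)=\ell^Tx+x^TWx$ with $|\ell|+\|W\|\le C$. By (A.5), each of $|R(X)|/n$, $|Q(X)-U|$ and $\big||X|^2/d-1\big|$ exceeds any fixed positive threshold with exponentially small probability.

*Cutting the spiral.* Replacing $\theta$ by its image under $P$ changes the sign of $a$ and preserves $\Phi$. We may therefore assume that $\hat a=-e(t_1)$ for some $t_1\in[1/2,3/2]$. Then $\hat a^T\Gamma(t)<-1/40$ for $|t-t_1|\le1/4$. For $t>t_1$, it is positive exactly on $(t_1+1/2,\,t_1+3/2)$.

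The curve $\Gamma$ is continuous and injective. So the arcs

$$\Gamma_1=\Gamma([t_1+1/4,\,3]),\qquad\Gamma_2=\Gamma([-3,\,t_1-1/4])$$

are at distance at least $4\eta$, for an absolute constant $\eta\in(0,1/100]$. Put $A=\{x:\operatorname{dist}(Q(x),\Gamma_1)\le\eta\}$. Outside an event of probability $o(1)$, we have $X\in A\cap V_\theta$ if and only if $t\in(t_1+1/2,\,t_1+3/2)$. Hence $\pi_\theta(A)\to2\cdot\frac16=\frac13$, uniformly on $\mathcal D$.

*Typical points and regular increments.* Fix $\varepsilon\in(0,1)$ such that $|x|^2\le2d$ and $|\xi|^2\le\varepsilon d$ imply $|Q(x+\xi)-Q(x)|<2\eta$. Define

$$\mathcal T=\big\{x\in V_\theta:\ \operatorname{dist}(Q(x),\Gamma_1\cup\Gamma_2)\le\eta,\ \ \big||x|^2-d\big|\le\varepsilon d/16\big\},$$
$$\mathcal R_x=\{\xi:\ |\xi|^2\le\varepsilon d,\ \ a^TQ(\xi)>0\}.$$

Suppose that $X\in V_\theta$, $|R(X)|\le4n|a|\eta$ and $|Q(X)-U|\le\eta$. Then $\hat a^TU\ge-2\eta$, so $U\in\Gamma_1\cup\Gamma_2$. This proves (a) of Lemma A.1 with $p=e^{-\kappa n}$.

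For (b), the variable $a^TQ(\xi)/c$ has mean $a^T\bar u+O(n^{-1/2})\ge\kappa$. By (A.5), with probability at least $1-e^{-\kappa n}$ it is positive and

$$\tfrac12c\operatorname{tr}\Sigma\le|\xi|^2\le2c\operatorname{tr}\Sigma.$$

If $2c\operatorname{tr}\Sigma\le\varepsilon d$, such an increment is regular. Otherwise $c$ is bounded below, so $2|x^T\xi|\le\frac14c\operatorname{tr}\Sigma$ with probability at least $1-e^{-\kappa n}$. In that case $|x+\xi|^2>|x|^2+\varepsilon d/8$, and $x+\xi\notin\mathcal P\mathcal T$.

For (c), let $x\in\mathcal T\cap A$ and $x'\in\mathcal T\setminus A$. Then $|Q(x)-Q(x')|\ge2\eta$, so neither $x'-x$ nor $x-x'$ is regular. The remaining increments are $\xi=Px'-x$ and $\xi'=Px-x'=-P\xi$. Since $Q(\xi')=-Q(\xi)$, they cannot both be regular. Lemma A.1 completes the proof. ∎

### A.6. Proofs of Theorem 3.4 and Corollary 3.5

Let $A\subset V_\theta$ and $\tilde A=\mathcal PA$, so that $\pi(\tilde A)=\pi_\theta(A)$. Put $\underline{\mathcal N}(\xi)=\min_P\mathcal N_{(0,c\Sigma)}(P\xi)$. Both $q_\theta(x,x')$ and $q_\theta(x',x)$ are at least $\sum_P\underline{\mathcal N}(Px'-x)$. Unfolding the cells gives

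$$\mathcal F(K_{\theta,c},A)\ge\int_{\tilde A}\int_{\tilde A^c}\min\{\pi(x),\pi(x')\}\,\underline{\mathcal N}(x'-x)\,dx'\,dx.\tag{A.8}$$

The same argument applies to any proposal covariance. For the invariant covariance $c\Sigma_\pi$, the right side is the AM flow out of $\tilde A$.

Let $\lambda_i\ge1/k$ be the eigenvalues of $\Sigma_\pi^{-1}\Sigma$, and put $\phi(\lambda)=\lambda-1-\log\lambda$. Then $D=\frac12\sum_i\phi(\lambda_i)$. Comparing derivatives on each side of $\lambda=1$ shows that, for $\lambda\ge1/k$,

$$\log\lambda+\lambda^{-1}-1\le k\phi(\lambda),\qquad(\lambda^{-1}-1)^2\le2k^2\phi(\lambda).$$

Take $\sigma=1/(2k)$ and $\xi\sim\mathcal N(0,c\Sigma_\pi)$. Since $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,

$$\log\mathbb E\left[\Big(\frac{\mathcal N_{(0,c\Sigma_\pi)}(\xi)}{\mathcal N_{(0,c\Sigma)}(\xi)}\Big)^{\sigma}\right]=\frac12\sum_i\Big[\sigma\log\lambda_i-\log\big(1-\sigma(\lambda_i^{-1}-1)\big)\Big]\le D .$$

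Markov's inequality, the invariance of $\Sigma_\pi$ and a union bound give

$$\mathbb P\big(\underline{\mathcal N}(\xi)<\epsilon\,\mathcal N_{(0,c\Sigma_\pi)}(\xi)\big)\le|\mathcal P|\,\epsilon^\sigma e^D .$$

Choose $\epsilon$ so that the right side equals $\Phi_c/2$. Discarding these increments removes at most $\Phi_c/2$ from the AM flow. If $1/4\le\pi_\theta(A)\le3/4$, then (A.8) is at least $\epsilon\Phi_c/2$. This proves Theorem 3.4.

For the corollary, $k$ and $D$ are affine invariants, so we may estimate them with $\pi$ centered and isotropic. Its one-dimensional marginals then have densities at most $1$. Those of $\pi_\theta$ have densities at most $|\mathcal P|$, so $k=12|\mathcal P|^2$ is admissible.

By Klartag's theorem [15, Theorem 1.2 and (1.4)], an isotropic log-concave law satisfies $\operatorname{Var}f\le C\log d\int|\nabla f|^2d\pi$. Thus $\operatorname{Var}_\pi(x^TWx)\le C\|W\|^2\log d$. Since $\pi_\theta\le|\mathcal P|\pi$, Cauchy–Schwarz gives $|\mu|^2\le|\mathcal P|$ and

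$$\|\Sigma-I\|\le C\sqrt{|\mathcal P|\log d}+|\mathcal P| .$$

Finally, $\phi(\lambda)\le k(\lambda-1)^2/2$. Hence $D$ is at most $\log d$ times a constant depending only on $|\mathcal P|$, and Theorem 3.4 gives the result. ∎

## References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**. arXiv:2211.08959.

[2] Andrieu, C., Moulines, É. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* **44** 283–312.

[3] Atchadé, Y.F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* **20**. arXiv:0901.1378.

[4] Bandeira, A.S., Maillard, A., Nickl, R. and Wang, S. (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

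[5] Bardenet, R., Cappé, O., Fort, G. and Kégl, B. (2012). Adaptive Metropolis with online relabeling. In *Proc. AISTATS*.

[6] Bardenet, R., Cappé, O., Fort, G. and Kégl, B. (2015). Adaptive MCMC with online relabeling. *Bernoulli* **21** 1304–1340.

[7] Boyd, S., Diaconis, P., Parrilo, P. and Xiao, L. (2005). Symmetry analysis of reversible Markov chains. *Internet Math.* **2** 31–71.

[8] Brown, A. and Rosenthal, J.S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

[9] Celeux, G. (1998). Bayesian inference for mixtures: the label switching problem. In *COMPSTAT 98*.

[10] Conway, J.H. and Sloane, N.J.A. (1982). Fast quantizing and decoding algorithms for lattice quantizers and codes. *IEEE Trans. Inform. Theory* **28** 227–232.

[11] Craiu, R.V., Rosenthal, J. and Yang, C. (2009). Learn from thy neighbor: parallel-chain and regional adaptive MCMC. *J. Amer. Statist. Assoc.* **104** 1454–1466.

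[12] Haario, H., Saksman, E. and Tamminen, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* **7** 223–242.

[13] Hu, J. (2026). Folded transport MCMC: eliminating label switching by sampling on a fundamental domain. arXiv:2606.04307.

[14] Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[15] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*. arXiv:2303.14938.

[16] Livingstone, S. (2015). Geometric ergodicity of the random walk Metropolis with position-dependent proposal covariance. arXiv:1507.05780.

[17] Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* **12** 581–606.

[18] Roberts, G.O. and Rosenthal, J.S. (2009). Examples of adaptive MCMC. *J. Comput. Graph. Statist.* **18** 349–367.

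[19] Stephens, M. (2000). Dealing with label switching in mixture models. *J. R. Stat. Soc. Ser. B* **62** 795–809.

[20] Woodard, D.B., Schmidler, S.C. and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* **14** 780–804.

[21] *Mixing of symmetry-aware Markov chains* (2026). arXiv:2612.35953.
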